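# Sparse Subspace Tracking with Fewer Snapshots than the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fewer than $r$ snapshots cannot span an $r$-dimensional subspace, so the rank appears to limit how fast a tracker can adapt. We show that for sparse subspaces the limit is set instead by $s$, the number of nonzeros per row of the basis. We consider Gaussian sources and noise, and all well-conditioned $n\times r$ bases with $n\ge2r$ and $s\ge2\log_2r$. The supports are unknown and may move. For drift speeds $\delta\in[e^{-r},1]$, we determine the minimax mean squared sine of the principal angles up to logarithmic factors. When the noise energy is at most of the order of the signal energy, the critical speed is about $1/s$ rather than $1/r$, whatever the dimension. The estimator behind this result is an exhaustive search. For bases with separated columns, and from a warm start, we also prove that a thresholded power iteration costing $O(nr)$ per snapshot works with windows of nearly $s$ snapshots. On Bernoulli–Gaussian bases in a wide range of densities, the speed it tolerates is optimal up to logarithmic factors.

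**Index Terms**—Sparse subspace tracking, low sample size, minimax rate, thresholding, spectral sparsification.

## I. INTRODUCTION

Sparse subspace tracking (SST) is the task of following a moving subspace that has a sparse basis. Motion makes old snapshots obsolete, so a tracker must work with a short window even when the stream is long. The central question is how short sparsity allows that window to be.

Le, Abed-Meraim, Trung and Hafiane [1] studied this high-dimension, low-sample-size setting and proposed the OPIT algorithm. For a fixed subspace of rank $r$ in $\mathbb R^n$ with noise level $\sigma$, their guarantee of accuracy $\epsilon$ asks for

$$T\gtrsim\big(r+(\sigma^2+\sigma^4)n\big)/\epsilon^2\tag{1}$$

snapshots. They note that (1) does not involve the sparsity, and they leave moving subspaces open.

Sparse PCA explains how sparsity reduces the second term of (1). The first term looks unavoidable, since even noise-free data span only $T$ of the $r$ directions. We show that sparsity reduces this term too, with no randomness or identifiability condition on the basis. The relevant parameter is the *row weight* $s$, the largest number of sources that reach one sensor.

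**Contributions:**

1. Without noise or drift, $T>s$ generic snapshots determine all but a fraction $s/(T-s)$ of the dimensions of every subspace of row weight $s$. The constant is asymptotically sharp (Theorem 1).
2. For Gaussian data and well-conditioned bases, with $n\ge2r$, $s\ge2\log_2r$ and drift speed $\delta\in[e^{-r},1]$, the minimax mean squared sine error is, up to logarithmic factors,
$$\Psi=\min\Big\{1,\ (\delta v)^{2/3}+\min\{(\delta s)^{2/3},(\delta r)^2\}\Big\},\qquad v=\sigma^2(1+\sigma^2)\frac{ns}{r}.\tag{2}$$
This is the main result (Theorem 2). The term $(\delta s)^{2/3}$ belongs to windows shorter than the rank, and it persists at zero noise.
3. For bases with separated columns and a warm start, a fast thresholded tracker also works below the rank (Theorem 3). At high accuracy, a residual form of it halves its error every $O(s\log n)$ snapshots, down to a level that vanishes with the noise and drift.

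The estimator in Theorem 2 takes exponential time. We do not obtain a polynomial-time cold start at this rate.

**Paper Organization:** Section II reviews earlier work and Section III states the problem. Section IV describes the methods, which Section V analyzes. Section VI treats the random bases used in the simulations of [1], and Section VII concludes.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $P_B$, $P_B^\perp$, $B^\#$ | projector onto $\mathrm{span}(B)$, its complement, pseudo-inverse |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\tau_k(y)$ | $y$ with all but its $k$ largest entries in magnitude set to zero |
| $\Vert y\Vert_{(k)}$ | $\Vert\tau_k(y)\Vert$ |
| $c,C,c_i,C_i$ | positive absolute constants |

## II. RELATED WORKS

Minimax rates for a fixed sparse subspace were obtained by Vu and Lei [2] and by Cai, Ma and Wu [3], with upper bounds proved for sample sizes above the rank. Thresholded power methods are analyzed in [4], [5], and streaming methods for sparse PCA in [6]–[8]. Cube-root dependence on the drift appears for unstructured subspaces in [9]. The term $(\delta v)^{2/3}$ in (2) is what these works lead one to expect. Our contribution to the rate is the other term.

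Covariance thresholding [10] can already operate below the rank. However, two sensors that share one source typically have correlation of order $1/s$, which an entrywise test sees only after about $s^2$ snapshots. Our window is nearly linear in $s$, and remains shorter than the rank for $s$ far above $\sqrt r$.

After transposition, noise-free SST with $T<r$ is overcomplete dictionary learning: the sources form the dictionary, and the rows of the basis are the sparse codes. That literature includes replica predictions [11] and algorithms [12] for random codes, uniqueness for sufficiently rich families of codes [13], and dimension counts for prescribed supports [14]. Those works aim to identify the factors. In Theorems 1 and 2 the codes are arbitrary and the factors need not be identifiable.

Our main tool is the spectral sparsifier of Batson, Spielman and Srivastava [15]. We apply it to the sensors, in the spirit of sample compression in learning theory. The lower bound uses a multiscale orthonormal basis of the kind built in [16].

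## III. PROBLEM FORMULATION

At time $t$ we observe

$$x_t=A_tw_t+\sigma n_t,\qquad w_t\sim\mathcal N(0,I_r),\quad n_t\sim\mathcal N(0,I_n),\tag{3}$$

where all the random vectors are independent. Let $\mathcal A_s$ be the set of $n\times r$ matrices with at most $s$ nonzeros per row and all singular values in $[1/2,2]$. Write $L_t=\mathrm{span}(A_t)$.

For $r$-dimensional subspaces with projectors $P$ and $P'$, define

$$d^2(L,L')=\frac{\|P-P'\|_F^2}{2r}=\frac{\|P'^\perp P\|_F^2}{r}.$$

This is the mean squared sine of the principal angles. A deterministic path $(A_t)$ is *admissible* if $A_t\in\mathcal A_s$ and $d(L_t,L_{t-1})\le\delta$ for all $t$.

**SST Problem:** Determine
$$R^*=\inf_{\hat L}\ \sup_{\text{admissible paths}}\mathbb E\,d^2(\hat L,L_0),$$
where $\hat L$ ranges over all $r$-dimensional estimates computed from $(x_t)_{t\le0}$.

The constraint has to involve the rows. A bound of $k\ge2r$ nonzeros per column alone would allow a dense $2r\times r$ block, for which order $r$ snapshots are necessary.

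## IV. PROPOSED METHODS

### A. Window Estimator

If $B$ and $B'$ have $r$ columns and singular values at least $1/2$, then

$$\|P_B-P_{B'}\|_F=\sqrt2\,\|P_{B'}^\perp(B-B')B^\#\|_F\le2\sqrt2\,\|B-B'\|_F.\tag{4}$$

The set $\mathcal A_s$ lies in a union of at most $r^{ns}$ balls of radius $2\sqrt r$ and dimension $ns$. Hence the spans of its members have a $\delta$-net $\mathcal M$ in the metric $d$, made of such spans, with

$$\log|\mathcal M|\le H:=Cns\log(r/\delta).$$

Let $X$ be the matrix of the last $T$ snapshots. The estimate is

$$\hat L=\arg\max_{L'\in\mathcal M}\|P'X\|_F^2.\tag{5}$$

### B. Thresholded Block Tracker

**Algorithm 1**

*Input:* block length $m$, column budget $k$, noise level $\sigma$, and $B=B_0$ with unit columns.

For each block of $m$ snapshots:

1. Form $Y$ in one of two modes.
   - *Power mode:* $Y=\frac1m\sum_t x_t(x_t^\top B)-\sigma^2B$.
   - *Residual mode:* set $z_t=B^\#x_t$, $e_t=x_t-Bz_t$ and $Y=B+\frac1m\sum_te_tz_t^\top$. Then zero each $Y_{ij}$ with $|Y_{ij}|\le2\lambda_i$, where $\lambda_i=\frac{C_1}{m}\big(\log n\sum_te_{ti}^2\big)^{1/2}$.
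2. Replace column $j$ of $B$ by $\tau_k(y_j)/\|\tau_k(y_j)\|$, where $y_j$ is column $j$ of $Y$.

*Complexity:* The power mode costs $O(nr)$ per snapshot. The residual mode also forms and inverts one $r\times r$ Gram matrix per block. Both store $O(nr)$ numbers.

### C. Discussions

The power mode is a block form of the column-thresholded iteration in [1], [4], and the residual update is in the style of PAST [17]. What is new is the window length for which they are analyzed.

When $m\ll r$, the sampling error in a column of the power update is much longer than the column itself. Only about a fraction $s/r$ of its energy falls on the support of that column, and thresholding discards the rest.

## V. CONVERGENCE ANALYSIS

### A. Noise-Free Snapshots

The idea is simplest without noise: the intersection of two subspaces is determined by at most $2r$ sensors.

**Theorem 1.** *Let $A\in\mathbb R^{n\times r}$ have rank $r$, let $T>s$, and let $W\in\mathbb R^{r\times T}$ have a density. Almost surely, every $B\in\mathbb R^{n\times r}$ of row weight at most $s$ whose span contains the columns of $AW$ satisfies*
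$$\dim(\mathrm{span}A\cap\mathrm{span}B)\ge r\Big(1-\frac{s}{T-s}\Big).$$
*Conversely, suppose $n\ge2r$ and $T+s-1$ divides $r$. For some $A$ of row weight at most $s$, there is almost surely such a $B$ for which this dimension equals $r\big(1-\frac{s-1}{T+s-1}\big)$.*

*Proof.* Almost surely, the entries of $W$ are algebraically independent over the countable field $\mathbb F=\mathbb Q(A)$.

Let the intersection have dimension $r-p$. Then $[A\ B]$ has rank at most $r+p$, so some set $I$ of at most $r+p$ rows spans its row space. Consequently,
$$N=\{w:Aw\in\mathrm{span}B\}=\{w:A_Iw\in\mathrm{span}B_I\}.$$
This space has dimension $r-p$, has a basis over $\mathbb F(B_I)$, and contains every column of $W$. Counting transcendence degrees over $\mathbb F$ gives $rT\le s(r+p)+(r-p)T$. Thus $p\le sr/(T-s)$.

For the converse, put $q=s-1$. Almost every subspace of codimension $q$ in $\mathbb R^{T+2q}$ contains, for each window of $q+1$ consecutive coordinates, a vector supported there with nonzero first entry. These vectors form a basis of row weight at most $s$.

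Let $L$ be a uniformly random subspace of codimension $q$, and let $V$ be a uniformly random $T$-dimensional subspace of $L$. Then $L'=V\oplus L^\perp$ is also uniformly distributed, and $L\cap L'=V$. So, for almost every $L$ and $V$, both $L$ and $L'$ have such bases. The span of the snapshots has a law that is absolutely continuous with respect to that of $V$. Take a direct sum of $r/(T+q)$ blocks. ∎

### B. Minimax Tracking Error

Throughout this subsection we assume

$$r\ge8,\qquad n\ge2r,\qquad 2\log_2r\le s\le r,\qquad e^{-r}\le\delta\le1.\tag{6}$$

We use the following consequence of Jensen's inequality:

$$\mathbb Ee^{\lambda V_i}\le1\text{ for }i=1,\dots,M\quad\Longrightarrow\quad\mathbb E\max_iV_i\le\lambda^{-1}\log M.\tag{7}$$

We also use [15] in the following form. For each $p$-dimensional subspace $V\subset\mathbb R^n$, there is a matrix $S$ with at most $4p$ rows, each a multiple of a coordinate vector, such that $\|y\|\le\|Sy\|\le3\|y\|$ for all $y\in V$.

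The first lemma says that a sparse subspace that fits the clean snapshots is close to the true one. A direct union bound would cost $ns\log r$. Sparsification replaces $n$ by $8r$.

**Lemma 1.** *Let $A\in\mathcal A_s$ and $P=P_A$. Let $Y$ have $T$ independent centered Gaussian columns with covariances between $P/4$ and $4P$. For suitable $c_1$ and $C_0$, the variable*
$$Z_0=\sup_{B\in\mathcal A_s}\big(c_1T\|P_B-P\|_F^2-\|P_B^\perp Y\|_F^2\big)$$
*satisfies $\mathbb EZ_0\le Crs\log r$ if $T<C_0r$, and $\mathbb EZ_0\le Tre^{-2r}$ if $T\ge C_0r$.*

*Proof.* Suppose first that $T\ge C_0r$. The standard sample covariance bound gives $YY^\top\succeq TP/8$ with probability at least $1-e^{-2r}$. For $c_1\le1/16$, we have $Z_0=0$ on this event and $Z_0\le Tr$ always.

Now let $T<C_0r$. Write $Y=AG$, where the columns of $G$ are independent with covariances between $I/16$ and $16I$. Given $B$, choose $S\in\mathbb R^{8r\times n}$ for $V=\mathrm{span}[A\ B]$, padding with zero rows if necessary. Set $F=P_{SB}^\perp SA$. Since $\|Fg\|=\min_z\|S(Ag-Bz)\|$,

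$$\|P_B^\perp Ag\|\le\|Fg\|\le3\|P_B^\perp Ag\|\qquad\text{for all }g\in\mathbb R^r.\tag{8}$$

Both $SA$ and $SB$ are $8r\times r$ matrices with row weight at most $s$ and singular values in $[1/2,6]$. By (4), $F$ is a Lipschitz function of this pair. Therefore the family of all such $F$ has a Frobenius $r^{-1/2}$-net $\mathcal F$, drawn from the family, with $\log|\mathcal F|\le Crs\log r$.

Fix $F'\in\mathcal F$. The variable $Q=\|F'G\|_F^2$ is a sum of independent $\chi_1^2$ variables with weights $\mu_i\le C$, and $\mathbb EQ\ge T\|F'\|_F^2/16$. For a small constant $\lambda$,
$$\mathbb Ee^{-\lambda Q}=\prod_i(1+2\lambda\mu_i)^{-1/2}\le e^{-\lambda\mathbb EQ/2}.$$
By (7), $Z'=\max_{F'\in\mathcal F}\big(T\|F'\|_F^2/32-\|F'G\|_F^2\big)$ has mean at most $Crs\log r$.

Let $F'$ be the net point nearest to $F$. Then (8) gives
$$\|P_B-P\|_F^2\le8\|P_B^\perp A\|_F^2\le16\|F'\|_F^2+16/r,$$
$$\|F'G\|_F^2\le18\|P_B^\perp Y\|_F^2+2\|G\|_F^2/r.$$
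Hence, for every $B$,
$$T\|P_B-P\|_F^2\le512\big(18\|P_B^\perp Y\|_F^2+2\|G\|_F^2/r+Z'\big)+16T/r.$$
Since $\mathbb E\|G\|_F^2/r\le16T\le Cr$, the claim follows. ∎

**Lemma 2.** *On every admissible path, the estimator (5) satisfies*
$$\mathbb E\,d^2(\hat L,L_0)\le C\Big(\delta^2T^2+\frac{v\log(r/\delta)+\mathbf 1\{T<C_0r\}\,s\log r}{T}\Big).\tag{9}$$

*Proof.* Choose $L\in\mathcal M$ within $\delta$ of $L_0$, with projector $P$ and orthonormal basis $U$. Throughout the window, $d(L_t,L)\le\delta T$. Aligning principal vectors gives orthonormal bases $U_t$ of $L_t$ with $\|U_t-U\|_F^2\le2r\delta^2T^2$.

Put $g_t=U_t^\top A_tw_t$. Then $X=Y+D+\sigma N$, where the columns of $Y$, $D$ and $N$ are $Ug_t$, $(U_t-U)g_t$ and $n_t$. Lemma 1 applies to $Y$, and $\mathbb E\|D\|_F^2\le8r\delta^2T^3$.

Let $M=Y+D$. For a candidate in $\mathcal M$, write $\Delta=P'-P$. Then $\mathrm{tr}\,\Delta=0$, $\|\Delta\|\le1$ and $\Delta Y=-P'^\perp Y$. Thus
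$$\langle\Delta,MM^\top\rangle=-\|\Delta Y\|_F^2+2\langle\Delta Y,D\rangle+\langle\Delta D,D\rangle\le-\tfrac12\|\Delta Y\|_F^2+3\|D\|_F^2.$$

To control the noise, define
$$Z_1=\max_{\mathcal M}\big(2\sigma\langle\Delta M,N\rangle-\tfrac18\|\Delta M\|_F^2\big),\qquad Z_2=\max_{\mathcal M}\big(\sigma^2\langle\Delta,NN^\top\rangle-\tfrac{c_1}8T\|\Delta\|_F^2\big).$$
Both vanish if $\sigma=0$. Otherwise, conditioning on $M$ and using (7) with $\lambda=1/(16\sigma^2)$ gives $\mathbb EZ_1\le16\sigma^2H$. For $\lambda\sigma^2\le1/4$,
$$\log\mathbb E\exp\big(\lambda\sigma^2\langle\Delta,NN^\top\rangle\big)\le2\lambda^2\sigma^4T\|\Delta\|_F^2.$$
Taking $\lambda=\min\{1/(4\sigma^2),\,c_1/(16\sigma^4)\}$ gives $\mathbb EZ_2\le C(\sigma^2+\sigma^4)H$.

At the maximizer of (5) we have $\langle\Delta,XX^\top\rangle\ge0$. Therefore
$$\tfrac14\|\Delta Y\|_F^2\le4\|D\|_F^2+Z_1+Z_2+\tfrac{c_1}8T\|\Delta\|_F^2.$$
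Since $\|\Delta Y\|_F^2\ge c_1T\|\Delta\|_F^2-Z_0$, it follows that
$$\tfrac{c_1}8T\|\Delta\|_F^2\le4\|D\|_F^2+\tfrac14Z_0+Z_1+Z_2.$$
Take expectations, divide by $Tr$, and use $e^{-2r}\le\delta^2$ and $d(L,L_0)\le\delta$. ∎

**Lemma 3.** *Every subspace $L$ of codimension $q$ in $\mathbb R^N$ has an orthonormal basis of row weight at most $q\lceil\log_2N\rceil+1$.*

*Proof.* Halve the coordinate set recursively. For a node $I$, let $L_I$ consist of the vectors of $L$ supported on $I$. Its dimension is $|I|-\rho(I)$, where $\rho(I)\le q$ is the dimension of the restriction of $L^\perp$ to $I$.

If $I$ has children $I'$ and $I''$, the orthogonal complement of $L_{I'}\oplus L_{I''}$ in $L_I$ has dimension $\rho(I')+\rho(I'')-\rho(I)\le q$. Collect orthonormal bases of these complements and of the leaf spaces. Each coordinate belongs to one leaf and at most $\lceil\log_2N\rceil$ other nodes. ∎

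We can now state the main result.

**Theorem 2.** *Under (6), for every $\sigma\ge0$ and with $\Psi$ as in (2),*
$$\frac{c\,\Psi}{\log^{2/3}r}\le R^*\le C\,\Psi\log^{2/3}(r/\delta).$$
*The lower bound holds even if every $A_t$ is orthonormal.*

*Proof.* **Upper bound.** Put $\Lambda=\log(r/\delta)$. In (9), the choice $T=\lceil((s+v)\Lambda/\delta^2)^{1/3}\rceil$ gives $C(\delta(s+v)\Lambda)^{2/3}$. The choice $T=\lceil\max\{C_0r,(v\Lambda/\delta^2)^{1/3}\}\rceil$ gives $C(\delta^2r^2+(\delta v\Lambda)^{2/3})$. Use the better one, together with $d\le1$.

**Paths for the lower bound.** For $\Gamma\in\mathbb R^{(n-r)\times r}$, let $L(\Gamma)=\{(y,\Gamma y):y\in\mathbb R^r\}$. Orthonormalizing the natural bases of $L(\Gamma)$ and $L(\Gamma')^\perp$ gives
$$r\,d^2(L(\Gamma),L(\Gamma'))=\|(I+\Gamma'\Gamma'^\top)^{-1/2}(\Gamma-\Gamma')(I+\Gamma^\top\Gamma)^{-1/2}\|_F^2.$$
So, if $\|\Gamma\|,\|\Gamma'\|\le1$,

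$$\tfrac14\|\Gamma-\Gamma'\|_F^2\le r\,d^2(L(\Gamma),L(\Gamma'))\le\|\Gamma-\Gamma'\|_F^2.\tag{10}$$

We use the paths $L_t=L(\gamma_t\Gamma)$ with $\gamma_t=\max\{0,1+t/T\}$, and take orthonormal bases $A_t$. Only the last $T$ snapshots depend on $\Gamma$. The drift constraint holds if $\|\Gamma\|_F\le\delta T\sqrt r$. In both constructions below, $\Gamma$ is block diagonal and padded with zeros.

**The noise-free term.** A tracker can add its own noise, so we may take $\sigma=0$. Let $q=\lfloor s/(2\log_2r)\rfloor\ge1$, and let $T$ be an integer with $q\le T\le r/5$.

Give $\Gamma$ a total of $b=\lfloor r/(5T)\rfloor$ independent blocks of size $q\times5T$. Each block is $\alpha$ times a uniformly random matrix with orthonormal rows, where
$$\alpha=\min\{1,\ \delta T\sqrt{r/(bq)}\}.$$
By Lemma 3, applied to each block, $L_t$ has an orthonormal basis of row weight at most $q\lceil\log_2(2r)\rceil+1\le s$. The path is therefore admissible.

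Consider one block $\Gamma_1$. Its snapshots are $(y_t,\gamma_t\Gamma_1y_t)$, where $y_t$ has density proportional to
$$\exp\big(-\tfrac12\|y_t\|^2-\tfrac12\gamma_t^2\|\Gamma_1y_t\|^2\big).$$
The normalizing constant does not depend on $\Gamma_1$. Let $\Pi$ project onto the span of the last $T$ vectors $y_t$, and set $\Gamma_1'=\Gamma_1(2\Pi-I)$. This reflection preserves the prior of $\Gamma_1$ and every product $\gamma_t\Gamma_1y_t$. It therefore preserves both the data and the joint law.

Apply the reflection in every block to obtain $\Gamma'$. Any estimate has the same mean squared distance to $L(\Gamma)$ as to $L(\Gamma')$. By the triangle inequality and (10),
$$R^*\ge\frac{\mathbb E\|\Gamma-\Gamma'\|_F^2}{16r}=\frac b{4r}\big(\alpha^2q-\mathbb E\|\Gamma_1\Pi\|_F^2\big).$$

Split the matrix of the last $T$ vectors $y_t$ into its components $Y_1$ in the row space of $\Gamma_1$ and $Y_2$ in the complement. Given $\Gamma_1$, these are independent, $\mathbb E\|Y_1\|_F^2\le qT$, and $Y_2$ is a standard Gaussian $(5T-q)\times T$ matrix. The inverse Wishart mean gives
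$$\mathbb E\|\Gamma_1\Pi\|_F^2\le\alpha^2\,\mathbb E\,\mathrm{tr}\big(Y_1(Y_2^\top Y_2)^{-1}Y_1^\top\big)\le\frac{\alpha^2qT}{4T-q-1}\le\frac{\alpha^2q}2.$$
Hence $R^*\ge\alpha^2bq/(8r)\ge c\min\{q/T,\delta^2T^2\}$. Choosing the allowed $T$ nearest to $(q/\delta^2)^{1/3}$ yields

$$R^*\ge c\min\{1,(\delta q)^{2/3},(\delta r)^2\}.\tag{11}$$

**The noise term.** Let $\sigma>0$. Now use $b=\lfloor r/s\rfloor$ blocks of size $a\times s$, where $a=\lfloor(n-r)/b\rfloor\ge s$. Blockwise orthonormal bases have row weight at most $s$. The blocks contain $J=abs\ge ns/4$ entries in total.

For an absolute constant $K\ge1$, at least half of the $a\times s$ sign matrices have norm at most $K\sqrt a$. Since $as\ge36$, at least $2^{35J/36}$ block sign patterns $\Xi$ obey this bound. A greedy selection leaves at least $2^{0.4J}$ of them at pairwise Hamming distance at least $J/8$.

Set $\Gamma=\zeta\Xi/(K\sqrt a)$ with $\zeta=c_2\min\{1,(\delta v)^{1/3}\}$. If $\zeta<\delta$, then (11) already gives $R^*\ge c\zeta^2$. Otherwise take $T=\lceil\zeta/\delta\rceil\le2\zeta/\delta$. The paths are admissible because $\|\Gamma\|_F^2\le\zeta^2r$. By (10), their endpoints are pairwise at least $c\zeta$ apart.

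For projectors of equal rank,
$$\mathrm{KL}\big(\mathcal N(0,P+\sigma^2I)\,\|\,\mathcal N(0,P'+\sigma^2I)\big)=\frac{\|P-P'\|_F^2}{4\sigma^2(1+\sigma^2)}.$$
The divergence of each path from the path $\Gamma=0$ is thus at most
$$\frac{T\zeta^2r}{2\sigma^2(1+\sigma^2)}\le c_2^3\,ns\le4c_2^3J.$$
For small $c_2$, Fano's inequality gives $R^*\ge c\zeta^2$. Combining this with (11) and $q\ge s/(4\log_2r)$ proves the theorem. ∎

**Remark 1.** Suppose $\sigma^2n\le r$, so that $v\le2s$. Then $R^*\to0$ whenever $\delta s\log(r/\delta)\to0$, however large $n$ is. By (11), $R^*\ge c$ whenever $\delta s\ge\log r$. The case $s=r$ is tracking without sparsity. Sparsity thus raises the critical speed by the factor $r/s$, up to logarithms.

**Remark 2.** For a fixed subspace and $T\le r$, taking $\delta=r^{-2}$ in (9) gives
$$\mathbb E\,d^2\le C\,\frac sr\cdot\frac{r+(\sigma^2+\sigma^4)n}{T}\,\log r.$$
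Both terms of (1) are multiplied by the density $s/r$.

The guarantee in [1] concerns the largest principal angle, whereas $d$ averages over the angles. This change is necessary on $\mathcal A_s$. Run the reflection argument with $\gamma_t=\alpha=1$. The two projectors then differ by a matrix of rank at most $2bq$ and mean squared Frobenius norm at least $bq$. So no estimator makes the largest angle small from $T\le r/5$ snapshots.

### C. Convergence of the Block Tracker

Here the columns of $A_t$ have unit norm. To absorb the normalization, we allow $w_t$ to have a diagonal covariance $D_t$ with $\|D_t-I\|\le c_0$, for a small constant $c_0$. Let $s\ge\log n$, fix $\eta\in(0,1/4]$, and let $C_j$ denote the support of column $a_j$. We assume the following for every $A=A_t$.

**(A1)** $A\in\mathcal A_s$. Each column has at most $k$ nonzeros, and at least $(1-\eta)k$ of them have magnitude at least $\eta/\sqrt k$.

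**(A2)** For each $j$ and each set $E$ of at most $2\eta k$ rows, the submatrix of $A$ on the rows $C_j\cup E$, with column $j$ deleted, has norm at most $1/128$.

Assumption (A2) says that each source dominates its own sensors. The supports may overlap and may change with time.

**Lemma 4.** *Let $A$ satisfy (A1)–(A2), and let $y=\alpha a_j+h$ with $\alpha\ge1/2$. Suppose that $|h|\le2|Aq|+|f|$ entrywise, where $q_j=0$ and $4\|q\|+\|f\|_{(2k)}<\eta^{3/2}/4$. Then*
$$\Big\|\frac{\tau_k(y)}{\|\tau_k(y)\|}-a_j\Big\|\le\frac{\|q\|}8+8\|f\|_{(2k)}.$$

*Proof.* Let $K$ be the set retained by $\tau_k$. Suppose that $|K\setminus C_j|>2\eta k$. Then more than $\eta k$ of the large entries of $a_j$ are discarded. Pair $\lfloor\eta k\rfloor+1$ of these indices $i$ with distinct indices $i'\in K\setminus C_j$.

For each pair, $|h_{i'}|\ge|y_i|\ge\eta/(2\sqrt k)-|h_i|$. Hence $\|h\|_{(k)}\ge\eta^{3/2}/4$, contrary to the hypothesis.

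So (A2) applies to the rows $K\cup C_j$. Since $\tau_k(y)$ is a best $k$-sparse approximation of $y$ on these rows,
$$\|\tau_k(y)-\alpha a_j\|\le2\|h_{K\cup C_j}\|\le\|q\|/32+2\|f\|_{(2k)}.$$
Normalization multiplies this error by at most $2/\alpha\le4$. ∎

**Theorem 3.** *Assume (A1)–(A2) and $\|A_t-A_{t-1}\|\le\delta$. Let $B_\ell$ be the output of Algorithm 1 after $\ell$ blocks. Consider either of the following cases.*

*(a) Power mode. Every row of $A_t$ has squared norm at most $2s/k$, and $\sum_{l\ne j}\langle a_l,a_j\rangle^2\le\mu^2$ for all $j$ and $t$. Let $\epsilon_\ell$ be the largest column norm of $B_\ell-A_{\ell m}$, and put*
$$\xi=\mu+\delta m+\sqrt{(s+v)\log n/m}.$$

*(b) Residual mode. Here $\sigma\le1$ and $m\ge Cs\log n$. Let $\epsilon_\ell=\|B_\ell-A_{\ell m}\|_F$, and put*
$$\xi=\sqrt r\,\big(\delta m+\sqrt{v\log n/m}\big).$$

*If $\epsilon_0,\xi\le c\eta^{3/2}$, then with probability at least $1-Jn^{-8}$,*
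$$\epsilon_\ell\le2^{-\ell}\epsilon_0+C\xi\qquad\text{for all }\ell\le J.$$

*Proof.* We show that $\epsilon_\ell\le\epsilon_{\ell-1}/2+C\xi$, except with conditional probability $n^{-8}$. By induction the errors then remain a small multiple of $\eta^{3/2}$, which supplies the smallness hypothesis of Lemma 4 below. Condition on the past, and write $B=B_{\ell-1}$ and $A=A_{\ell m}$.

*(a)* Let $b$ be column $j$ of $B$, and let $\epsilon=\|b-a_j\|\le\epsilon_{\ell-1}+\delta m$. The mean of $y_j$ is within $C\delta m$ of $A\bar DA^\top b$, where $\bar D$ is the block average of $D_t$. Entry $j$ of $\bar DA^\top b$ is at least $1/2$. Its other entries form a vector $q$ with $\|q\|\le2(\mu+2\epsilon)$.

The Gaussian variables $x_{ti}$ and $x_t^\top b$ have variances at most $4s/k+\sigma^2$ and $8+\sigma^2$. Since $\xi\le1$ forces $m\ge\log n$, Bernstein's inequality bounds every entry of $Y-\mathbb EY$ by
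$$C\sqrt{(s/k+\sigma^2)(1+\sigma^2)\log n/m}.$$
Summing the squared row norms gives $k\le2ns/r$, so $(s+k\sigma^2)(1+\sigma^2)\le s+3v$. Lemma 4 therefore applies with $\|f\|_{(2k)}\le C\xi$. It gives a new column error of at most $\epsilon/2+C\xi$.

*(b)* Put $\Delta=B-A$ and $\Delta_t=B-A_t$. These matrices have Frobenius norm at most $\epsilon:=\epsilon_{\ell-1}+\delta m\sqrt r$. Because $P_B^\perp(B^\#)^\top=0$, the noise does not bias the update, and
$$G_t:=\mathbb E\,e_tz_t^\top=-P_B^\perp\Delta_tD_t(I-B^\#\Delta_t)^\top.$$
Since $\|P_B-P_A\|\le C\epsilon$, we obtain
$$B+\frac1m\sum_tG_t=A(I+Q)+H_1,\qquad Q=A^\#\Delta,$$
where $\|Q\|_F\le2\epsilon$ and $\|H_1\|_F\le C(\epsilon^2+c_0\epsilon+\delta m\sqrt r)$.

For each $(i,j)$, write $z_{tj}$ as a multiple of $e_{ti}$ plus an independent Gaussian variable, whose variance is at most $C$. Conditioning on $(e_{ti})_t$ shows that the independent parts contribute at most $\lambda_i$ to $Y_{ij}$, for all $i$ and $j$, with the required probability if $C_1$ is large.

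The remaining fluctuation is
$$(H_2)_{ij}=\frac1m\sum_t(G_t)_{ij}(\chi_{ti}^2-1),$$
where $\chi_{ti}$ is $e_{ti}$ scaled to unit variance. Bernstein's inequality gives $|(H_2)_{ij}|\le C\log n\,\big(\sum_t(G_t)_{ij}^2\big)^{1/2}/m$. As $s\ge\log n$, it follows that $\|H_2\|_F\le C\epsilon\sqrt{s\log n/m}$.

The same inequality gives $\sum_t\|e_t\|^2\le Cm(\epsilon^2+\sigma^2n)$. Using the row weight of $A$,

$$\sum_{(i,j):A_{ij}\ne0}\lambda_i^2\le s\sum_i\lambda_i^2\le\frac{Cs\log n}m(\epsilon^2+\sigma^2n).\tag{12}$$

Let $Q_{\rm off}$ be the off-diagonal part of $Q$, and put $E=AQ_{\rm off}+H_1+H_2$. An entry outside the support of $A$ that survives the zeroing step has $|Y_{ij}|\le2|E_{ij}|$. An entry on the support is changed by at most $2\lambda_i$ in that step. So, after zeroing,
$$|Y_{ij}-(1+Q_{jj})A_{ij}|\le2|E_{ij}|+3\lambda_i\mathbf 1\{A_{ij}\ne0\}.$$

Apply Lemma 4 to each column, sum the squares, and use (12):
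$$\epsilon_\ell\le\Big(\frac14+C\epsilon+Cc_0+C\sqrt{\frac{s\log n}m}\Big)\epsilon+C\delta m\sqrt r+C\sigma\sqrt{\frac{ns\log n}m}.$$
The factor in parentheses is at most $1/2$, and the last two terms are at most $C\xi$. ∎

**Remark 3.** The subspace error $d$ is at most $2\epsilon_\ell$ in case (a), after completing $B_\ell$ to rank $r$ if necessary. It is at most $2\epsilon_\ell/\sqrt r$ in case (b). Optimizing $m$, within the hypotheses of the theorem, gives the steady-state bounds
$$d^2\lesssim\mu^2+\big(\delta(s+v)\log n\big)^{2/3}\quad\text{in (a)},\qquad d^2\lesssim(\delta s\log n)^2+(\delta v\log n)^{2/3}\quad\text{in (b)}.$$
The second can be smaller than $\Psi$. This does not conflict with Theorem 2, because Theorem 3 concerns a smaller class of paths.

## VI. THE BERNOULLI–GAUSSIAN MODEL

The simulations in [1] use a Gaussian matrix masked by a Bernoulli matrix. We report no experiments, but we verify the hypotheses of Theorem 3 for such bases. Let $A=(\Omega\odot G)/\sqrt{\theta n}$, where $\Omega$ has independent Bernoulli($\theta$) entries and $G$ is standard Gaussian.

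**Proposition 1.** *Suppose $C\log n/r\le\theta\le c$ and $n\ge Cr\log^3n$. Put*
$$s=\lceil2\theta r\rceil,\qquad\eta=c/\log(e/\theta),\qquad k=\lfloor(1+\eta/10)\theta n\rfloor.$$
*With probability at least $1-n^{-8}$, the squared column norms of $A$ lie within $c_0$ of one, and the column-normalized matrix satisfies (A1), (A2) and the conditions of Theorem 3(a) with $\mu=C\sqrt{r/n}$.*

*Proof.* Chernoff and Bernstein bounds give the required row and column weights and norms. They also show that two column supports share at most $C(\theta^2n+\log n)$ rows. A standard Gaussian has magnitude below $1.05\eta$ with probability at most $0.84\eta$. Since $\eta^2\theta n\ge C\log n$, this gives the count of large entries in (A1). The rows of $A$ are independent and have squared norm at most $2r/n$ with high probability. After truncation, the matrix Chernoff inequality gives the singular values.

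For (A2), condition on $\Omega$. Consider a standard Gaussian matrix restricted to a pattern with at most $a$ entries per row and $b$ per column. By [18] and Gaussian concentration, its norm is at most $C(\sqrt a+\sqrt b+\sqrt{\log n})+u$, except with probability $e^{-u^2/2}$.

Apply this first to the rows $C_j$ with column $j$ deleted. Then apply it to every set $E$, with $b\le2\eta k$ and $u^2=C\big(\eta k\log\frac e{\eta\theta}+\log n\big)$. After a union bound, the norm in (A2) is at most
$$C\Big(\sqrt\theta+\sqrt{r/n}+\sqrt{\eta\log\tfrac e{\eta\theta}}\Big)\le\frac1{128}.$$

Finally, condition on $\Omega$ and on column $j$. The inner products of this normalized column with the other columns of $A$ are independent Gaussians. Each has variance at most $1/(\theta n)$, and the variances sum to at most $s/(\theta n)$. Their squares therefore sum to at most $Cr/n$ with the required probability. ∎

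Consequently, suppose that $\sigma^2n\le r$ and that each $A_t$ has this law, independently of the sources and noise. From a warm start, and with high probability over $n^6$ snapshots, the power mode stays locked at speeds up to $1/(s\,\mathrm{polylog}\,n)$. It uses blocks of $s\,\mathrm{polylog}\,n$ snapshots.

No tracker can tolerate a speed of $C/s$ in this model. Let $A'$ have the same mask as $A$ and independent values. Set $A_t=A'\cos\phi_t+A\sin\phi_t$, where $\phi_t$ rises linearly from $0$ to $\pi/2$ over the last $T=\lfloor\theta r/2\rfloor$ steps. Each $A_t$ has the law above, and the speed is $O(1/s)$ with high probability.

Reveal $\Omega$, $A'$, the sources and the noise. Each row of $A$ is then seen through only $T$ linear equations. With high probability, every row has at least $3\theta r/4$ nonzeros. On that event the rows are conditionally independent, each with total variance at least $r/(4n)$. Every estimated projector $\hat P$ of rank $r$ then has conditional error
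$$\mathbb E\|\hat P^\perp A\|_F^2\ge\frac r{4n}\,\mathrm{tr}\,\hat P^\perp\ge\frac r8.$$
Since $\|A\|\le3$ except with probability $n^{-8}$, it follows that $\mathbb E\,d^2\ge c$.

## VII. CONCLUSIONS

At high signal-to-noise ratio, the window needed to follow a sparse subspace in mean principal angle is governed by the row weight of its basis, and it can be far shorter than the rank. Under (6), we determined the minimax tracking error up to logarithmic factors, for all well-conditioned sparse bases and all noise levels. For separated bases and a warm start, windows of nearly the same length suffice for a simple thresholded iteration. It remains open whether a polynomial-time method can attain the rate of Theorem 2 on the whole class.
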